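# Online Passive-Aggressive Matrix Factorization Converges Because of Its Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-negative passive-aggressive (NN-PA) updates factorize a matrix one entry at a time, with no learning rate. However, their regret analysis freezes one factor, while the online algorithm moves both. In this paper, we analyze the joint dynamics on exactly low-rank data. On large, fully observed and well-spread matrices, the iterates almost surely never converge to a strictly positive factorization, short of landing on it exactly. Zeros restore convergence. Started near a positive solution, NN-PA travels along an explicit gradient flow. When the flow reaches a first zero, the iterates stop there and the error decays as $1/t$, with a constant that we compute. Near an infinitesimally rigid factorization, the error decays geometrically.

## 1 Introduction

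Passive-aggressive (PA) algorithms [Crammer et al., 2006] make the least change to a model that fits the current example. Blondel et al. [2014] applied this principle to non-negative matrix factorization (NMF) and bounded the regret of either factor while the other is held fixed. However, in their online algorithm both factors respond to a revealed entry, and each corrects the *whole* error. Does this algorithm converge, and to which factorization?

In this paper, we show that correcting the error twice makes each round a reflection, to first order. The outcome is therefore decided by higher-order terms and by the constraint. We find three regimes.

- **No zero.** A strictly positive limit must satisfy a balance equation (Theorem 1). For large, fully observed and well-spread matrices, even the balanced factorizations repel the iterates (Theorem 2).
- **One zero.** The iterates drift along the set of exact factorizations. If the drift reaches a zero, they converge there at rate $1/t$ (Theorem 3).
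- **A rigid pattern of zeros.** Convergence is locally linear (Theorem 4).

Let $R$ be a non-negative $n\times d$ matrix of rank $m\ge2$, with no zero row or column and $(n,d)\ne(2,2)$. We write $z=(P,Q)$, with rows $p_u\in\mathbf R^m$ of $P$ and columns $q_i\in\mathbf R^m$ of $Q$. The residual of an entry $e=(u,i)$ is $g_e=p_u\cdot q_i-r_{u,i}$. Each round draws $e$ independently and uniformly from the observed set $\Omega$. We study the approximate NN-PA-I update adopted by Blondel et al., with $\epsilon=0$ and any $C\in(0,\infty]$:

$$p_u\leftarrow\max\Big(p_u-\operatorname{sign}(g_e)\min\big(C,|g_e|/\|q_i\|^2\big)\,q_i,\ 0\Big).$$

The vector $q_i$ is updated symmetrically. As in their Eqs. (1) and (2), both updates use the old vectors. By PA we mean the same algorithm without the maximum. Near an exact factorization, $C$ plays no role and a round is $z_{t+1}=\max(U_e(z_t),0)$, where

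$$U_e:\ (p_u,q_i)\mapsto(p_u,q_i)-g_e\Big(\frac{q_i}{\|q_i\|^2},\frac{p_u}{\|p_u\|^2}\Big).\tag{1}$$

The set $\Sigma=\{(P,Q):PQ=R\}$ of real factorizations is a manifold with tangent spaces $T=\{(PA,-AQ):A\in\mathbf R^{m\times m}\}$. Its codimension is $D=m(n+d-m)\ge6$. We assume throughout that $\Omega$ is *infinitesimally completable* [Singer and Cucuringu, 2010]: on $\Sigma$, the common kernel of the differentials $dg_e$, $e\in\Omega$, is $T$. This always holds when every entry is observed.

## 2 Reducing the update to a reflection

In this section, we describe one round near $\Sigma$. At $\sigma\in\Sigma$, we use *normalized coordinates*, in which the perturbation of each vector of $\sigma$ is divided by that vector's length. Their Euclidean structure defines a metric $\langle\cdot,\cdot\rangle$ with norm $|\cdot|_\sigma$. We write $N$ for the orthogonal complement of $T$, $\Pi$ for the projection onto $T$, and $\nabla$ for the gradient on $\Sigma$.

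Every nearby point is uniquely $z=\sigma+\nu$ with $\nu\in N$. We call $\rho=|\nu|_\sigma$ the *error*. It is comparable to $(\sum_e g_e^2)^{1/2}$. The symbol $\mathbb E_e$ averages over $\Omega$, and $\kappa$ denotes positive constants that may change from line to line.

Fix $e=(u,i)$. Let $\hat p,\hat q$ be the unit vectors along $p_u,q_i$ at $\sigma$, and let $(\xi,\eta)$ be the corresponding blocks of $\nu$. Define

$$c_e=\hat p\cdot\hat q,\qquad a_e=(\hat q,\hat p)/\sqrt2,\qquad h_e=\hat q\cdot\xi+\hat p\cdot\eta=\sqrt2\langle a_e,\nu\rangle,$$

where $a_e$ vanishes on the other blocks. Eq. (1) subtracts from $(\xi,\eta)$ the vector

$$(h_e+\xi\cdot\eta)\Big(\frac{\hat q+\eta}{\|\hat q+\eta\|^2},\frac{\hat p+\xi}{\|\hat p+\xi\|^2}\Big).$$

Expanding gives

$$U_e(\sigma+\nu)=\sigma+S_e\nu+W_e(\nu)+O(|\nu|^3),\qquad S_e=I-2a_ea_e^{\rm T},\tag{2}$$

$$W_e=-(\xi\cdot\eta)(\hat q,\hat p)-h_e\big(\eta-2(\hat q\cdot\eta)\hat q,\ \xi-2(\hat p\cdot\xi)\hat p\big).$$

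Thus $S_e$ is an orthogonal reflection. By completability, the vectors $a_e$ span $N$.

We call $\sigma$ *connected* if the graph on $\Omega$ that joins $e,f$ when $\langle a_e,a_f\rangle\neq0$ is connected. For distinct entries, this inner product is $\hat q_i\cdot\hat q_{i'}/2$ if they share a row, $\hat p_u\cdot\hat p_{u'}/2$ if they share a column, and zero otherwise.

Every non-negative $\sigma$ with at most one zero is connected. To see this, view $\Omega$ as a bipartite graph. The neighbors of each vertex span $\mathbf R^m$, since no nonzero element of $T$ moves a single vector. This graph is connected, since rescaling only one of two components would give an element of $T$ with both $A=I$ and $A=0$. Finally, all the cosines above are positive.

**Lemma 1** *If $\sigma$ is connected, the reflections $S_e$ generate a dense subgroup of the orthogonal group of $N$.*

*Proof.* An invariant subspace either contains $a_e$ or is orthogonal to it, so connectedness makes the group irreducible. Some pair satisfies $0<|\langle a_e,a_f\rangle|<1/2$, since otherwise all $q_i$ would be parallel. In a finite irreducible reflection group of rank at least five, the absolute cosines between roots lie in $\{0,1/2,1/\sqrt2,1\}$ [Coxeter, 1934]. Our group is therefore infinite. Eaton and Perlman [1977] proved that an infinite irreducible group generated by orthogonal reflections is dense in the orthogonal group. □

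The slow motion is governed by the potential

$$F(P,Q)=\mathbb E_e\log\big(\|p_u\|\,\|q_i\|\big)$$

and by the cubic form $B_e=\langle S_e\nu,W_e(\nu)\rangle$, which expands to

$$B_e=-h_e\big[\xi\cdot\eta+(\hat p\cdot\xi-\hat q\cdot\eta)(\hat q\cdot\xi-\hat p\cdot\eta)\big].\tag{3}$$

The next lemma averages out the reflections. It uses the standard technique of Poisson-equation correctors [Kushner and Yin, 2003]. We write $\omega=\nu/\rho$, and $\Delta$ for the increment under $U_e$.

**Lemma 2** *The following hold uniformly near any compact set of connected points.*

*(a) For smooth $\psi$ on $\Sigma$, there is a smooth $\hat\psi=\psi(\sigma)+(\text{a quadratic form in }\nu)$ with*

$$\Delta\hat\psi=O(\rho^2),\qquad \mathbb E_e\Delta\hat\psi=-\tfrac{\rho^2}{D}\langle\nabla\psi,\nabla F\rangle+O(\rho^3).$$

*(b) There is a cubic form $\phi$ on $N$, smooth in $\sigma$, such that $X_e=B_e+\phi\circ S_e-\phi$ satisfies $\mathbb E_eX_e=0$. With $\hat\rho^2=\rho^2+2\phi(\nu)$, there are polynomials $G_e$ such that*

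$$\Delta\log\hat\rho=\rho X_e(\omega)+\rho^2G_e(\omega)+O(\rho^3).$$

*(c) Let $\Lambda(\sigma)$ be the mean of $\mathbb E_eG_e$ on the unit sphere of $N$. There is a function $Y=\log\hat\rho+O(\rho^2)$ with $\Delta Y=O(\rho)$ and $\mathbb E_e\Delta Y=\Lambda\rho^2+O(\rho^3)$.*

*Proof.* Let $Kf=\mathbb E_ef\circ S_e$ act on polynomials of bounded degree on the sphere. It is an average of $L^2$ isometries, so by Lemma 1 it fixes only constants. Hence $I-K$ is invertible on polynomials of mean zero. The inverse is smooth in $\sigma$ and preserves homogeneous forms of each degree.

By Eq. (2),

$$\Delta\sigma=\Pi W_e+O(\rho^3),\qquad \Delta(\rho^2)=2B_e+O(\rho^4).$$

On the sphere of radius $\rho$, the mean of $h_e\nu$ is $(\rho^2/D)(\hat q,\hat p)$. Since $\Pi(\hat q,\hat p)=0$, the mean of $\Pi W_e$ is $-(\rho^2/D)\Pi(\hat p,\hat q)$. Averaging over $e$ gives $-(\rho^2/D)\nabla F$.

For (a), add to $\psi$ the image under $(I-K)^{-1}$ of the mean-zero part of $\mathbb E_e\,d\psi(\Pi W_e)$. For (b), take $\phi=(I-K)^{-1}\mathbb E_eB_e$, which exists because cubic forms have mean zero, and expand the logarithm. For (c), add $\rho^2\,[(I-K)^{-1}(\mathbb E_eG_e-\Lambda)](\omega)$ to $\log\hat\rho$. □

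## 3 Balanced factorizations and non-convergence

We call a point of $\Sigma$ *balanced* if

$$\mathbb E_e\,\hat p_u\hat p_u^{\rm T}=\mathbb E_e\,\hat q_i\hat q_i^{\rm T}.$$

We denote this common matrix by $M$.

**Lemma 3** *The critical points of $F$ on $\Sigma$ are the balanced points, and they are global minima. If one of them is connected, all others are obtained from it by an orthogonal transformation and a scalar rescaling.*

*Proof.* The derivative of $F$ along $(PA,-AQ)$ is $\mathbb E_e[\hat p^{\rm T}A\hat p-\hat q^{\rm T}A\hat q]$. Up to an orthogonal transformation, every point of $\Sigma$ is $(Pe^{A},e^{-A}Q)$ with $A$ symmetric. The function $\tau\mapsto\log\|e^{\tau A}p\|$ is convex, and strictly so unless $p$ is an eigenvector of $A$. This proves minimality. If both endpoints are critical, every $q_i$ is an eigenvector. Connectedness then forces a common eigenvalue, so $A$ is scalar. □

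We say that a run has a *free limit* if it converges to a connected point of $\Sigma$, clips only finitely often, and does not land exactly on $\Sigma$ in finite time. Barring such a landing, this covers every strictly positive limit of NN-PA in $\Sigma$ and every connected limit of PA. It also covers strictly positive limits of the exact NN-PA update, whose constraints are then eventually inactive.

**Theorem 1** *From any initialization, almost surely, a free limit is balanced and satisfies $\Lambda\le0$.*

*Proof.* By a countable union over starting times and compact neighborhoods, we may stop the process when it clips or leaves a neighborhood where Lemma 2 applies. Put $\Theta_t=\sum_{s<t}\rho_s^2$. A martingale with increments $O(\rho_t)$ almost surely converges if $\Theta_\infty<\infty$, and is $o(\Theta_t)$ otherwise.

If $\Theta_\infty<\infty$, then $Y_t$ has a finite limit, which contradicts $\rho_t\to0$. Hence $\Theta_\infty=\infty$, and

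$$\hat F_t/\Theta_t\to-|\nabla F(z_\infty)|^2/D,\qquad Y_t/\Theta_t\to\Lambda(z_\infty).$$

The claims follow because $\hat F_t$ is bounded and $Y_t\to-\infty$. □

The definition of $\Lambda$ involves fourth-order terms of the error. The following lemma replaces them by a Jacobian.

**Lemma 4** *At a connected balanced point, with $\zeta$ a standard Gaussian vector in $N$,*

$$D(D+2)\Lambda=\frac{D+2}{2(D+4)}\,\mathbb E_e\mathbb E_\zeta X_e(\zeta)^2+\operatorname{tr}\nabla^2F-2(m-1).\tag{4}$$

*Proof.* We first compute the Jacobian of $U_e$ at a point $z$, in coordinates normalized at $z$. Let $\bar g=g_e/(\|p\|\|q\|)$ and $c=\hat p\cdot\hat q$. By continuity we may assume $|c|<1$. The derivative preserves the plane with basis $(\hat q,\hat p),(\hat p,\hat q)$ and the plane with basis $(\hat q,-\hat p),(\hat p,-\hat q)$. Its matrices there are

$$\begin{pmatrix}2\bar gc-1&\bar g-2c\\-\bar g&1\end{pmatrix},\qquad\begin{pmatrix}1-2\bar gc&-\bar g\\ \bar g&1\end{pmatrix}.$$

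On the remaining $2(m-2)$ dimensions it is $(\xi,\eta)\mapsto(\xi-\bar g\eta,\eta-\bar g\xi)$. Near $\Sigma$, the absolute determinant is thus $(1-\bar g^2)^{m-1}(1-2\bar gc+\bar g^2)$. The update multiplies $\|p\|\|q\|$ by exactly the last factor. With respect to the measure

$$d\mu=\frac{dz}{\prod_u\|p_u\|\prod_i\|q_i\|},$$

the Jacobian is therefore $J_e=(1-\bar g^2)^{m-1}$.

Now let $f=\chi(\sigma)\,k(\log(\hat\rho/\delta))$, where $\chi$ and $k\ge0$ are smooth bump functions and $\chi$ is supported near the given point. For small $\delta$, a local change of variables gives $\mathbb E_e\int(J_e\,f\circ U_e-f)\,d\mu=0$. In polar coordinates,

$$d\mu=(1+O(\rho))\,\rho^{D-1}d\rho\,d\omega\,d\mu_\Sigma$$

for a smooth positive measure $\mu_\Sigma$. The spherical mean of $\bar g^2$ is $2\rho^2/D+O(\rho^3)$. Let $v$ be the spherical mean of $\mathbb E_eX_e^2$.

We expand using Lemma 2. The terms of order $\delta^{D+1}$ vanish pointwise, because $\mathbb E_eX_e=0$. With $\ell=\log(\rho/\delta)$, the terms of order $\delta^{D+2}$ give

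$$\iint e^{(D+2)\ell}\Big[\chi\Big(\Lambda k'+\frac v2k''-\frac{2(m-1)}Dk\Big)-\frac kD\langle\nabla\chi,\nabla F\rangle\Big]d\ell\,d\mu_\Sigma=0.$$

We integrate by parts in both variables. Since $\chi$ is arbitrary,

$$D(D+2)\Lambda=\tfrac12D(D+2)^2v+\operatorname{div}_{\mu_\Sigma}\nabla F-2(m-1).$$

At a critical point, the divergence equals $\operatorname{tr}\nabla^2F$. Finally, $\mathbb E_e\mathbb E_\zeta X_e(\zeta)^2=D(D+2)(D+4)v$. □

Intuitively, the last term of Eq. (4) is a contraction of volume that pulls the iterates in, and the first is noise that pushes them out. The next result shows that the noise wins on large matrices.

We call a balanced point *$\gamma$-spread* if the following hold.

- The matrix $M$ satisfies $M\succeq\gamma I$.
- For any two rows of $P$, at least $\gamma n$ rows have absolute cosine in $[\gamma,1-\gamma]$ with both.
- For any two columns of $Q$, at least $\gamma d$ columns have absolute cosine in $[\gamma,1-\gamma]$ with both.

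**Theorem 2** *For all $m\ge2$ and $\gamma>0$, there is $n_0$ with the following property. Suppose that $R$ is fully observed, $\min(n,d)\ge n_0$, and $R$ has a $\gamma$-spread balanced factorization. Then $\Lambda>0$ at every balanced point. Consequently, from any initialization, there is almost surely no free limit.*

The proof (Appendix A) splits $X_e$ into three orthogonal parts. Their contributions to Eq. (4) cancel the term $2(m-1)$ and leave at least $1-\mathbb E_ec_e^2-o(1)$.

## 4 Convergence analysis

We now turn to runs that keep clipping. Let $j$ be a coordinate of $z$, belonging to the vector $\sigma_v$ of $\sigma$. Let $\mathbf e$ be the unit vector in direction $j$, and let $\vartheta$ be its angle with $T$. Then $\sin\vartheta>0$, because $\mathbf e\notin T$.

**Theorem 3** *Let $\sigma(\tau)$ solve $\sigma'=-\nabla F$ from a strictly positive $\sigma(0)\in\Sigma$. Suppose that it first meets the boundary of the orthant at a point $\sigma^*$ with a single zero coordinate $j$, and does so transversally, that is, $\langle\nabla F,\mathbf e\rangle>0$ at $\sigma^*$. For every $\delta>0$, the following holds with probability at least $1-\delta$ from every $z_0\notin\Sigma$ close enough to $\sigma(0)$. NN-PA converges to a point $z_\infty\in\Sigma$ within $\delta$ of $\sigma^*$, with exactly one zero, and*

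$$\lim_{t\to\infty}t\,\rho_t=\frac{D}{\sin\vartheta\,\langle\nabla F,\mathbf e\rangle}\bigg|_{z_\infty}.\tag{5}$$

The proof is in Appendix B. The distance traveled does not shrink as the initial error tends to zero, so NN-PA abandons an arbitrarily good positive initialization. The next corollary gives a condition under which this is typical.

**Corollary 1** *Suppose that no two rows and no two columns of $R$ are proportional, and that no balanced factorization is non-negative. Then Theorem 3 applies to almost every strictly positive $\sigma(0)\in\Sigma$.*

*Proof.* If such a point exists, $R$ is entrywise positive. Along the flow, $F$ decreases and $\|p_u\|\|q_i\|\ge r_{u,i}$, so these products are bounded above and below on $\Omega$. The flow also conserves $\sum_u\log\|p_u\|-\sum_i\log\|q_i\|$, because $F$ is constant along the gradient $(P,-Q)$ of this function. As $\Omega$ is connected, the trajectory is bounded. Its limit points are balanced, so it must leave the orthant.

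The differentials of the coordinates on $T$ are given by the rank-one matrices $p_u\mathbf 1_k^{\rm T}$ and $-\mathbf 1_lq_i^{\rm T}$, where $\mathbf 1_k$ is a standard basis vector. For two vanishing coordinates, these can be proportional only if $R$ has proportional rows, proportional columns, or a zero entry. Points with two zeros thus have codimension at least two, and the trajectories through them form a null set. Trajectories tangent to a hypersurface $\{\sigma_j=0\}$ also form a null set, by Sard's theorem applied to the flow map restricted to that hypersurface. □

Following Krone and Kubjas [2019], a non-negative $z^*\in\Sigma$ is *infinitesimally rigid* if $(PA,-AQ)$ is non-negative on the zeros of $z^*$ only when $A$ is diagonal.

**Theorem 4** *Let $z^*$ be connected and infinitesimally rigid. From a non-negative $z_0$, with probability $1-O(\|z_0-z^*\|)$, NN-PA converges geometrically to a diagonal rescaling of $z^*$.*

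*Proof.* Let $\mathcal D$ be the manifold of positive diagonal rescalings of $z^*$. We first claim that $\operatorname{dist}(z,\mathcal D)=O(\rho(z))$ for $z\ge0$ near $z^*$. Otherwise, take a violating sequence and normalize its displacements from the nearest points of $\mathcal D$. A limit of these directions lies in $T$, is non-negative on the zeros of $z^*$, and is orthogonal to $\mathcal D$. This contradicts rigidity.

It follows that $V(z)=\min_w|z-w|_w^2$, taken over $w\in\mathcal D$ near $z^*$, is comparable to $\rho^2$. It also follows that every $\sigma\in\Sigma$ near $z^*$ has a coordinate $\sigma_j\le0$. Indeed, a non-negative $\sigma$ belongs to $\mathcal D$, and rigidity forces $z^*$ to have a zero.

Let $b_s$ be the length of the clipping correction on round $s$, so that $b_s=O(\rho_s)$. Over a bounded number $l$ of rounds, Eq. (2) gives

$$z_{t+l}=\sigma_t+S_{e_{t+l-1}}\cdots S_{e_t}\nu_t+O\Big(\rho_t^2+\sum_{s=t}^{t+l-1}b_s\Big).\tag{6}$$

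Choose $j$ with $(\sigma_t)_j\le0$. By Lemma 1 and compactness, there is a fixed $L$ such that some product $S$ of at most $L$ reflections satisfies $\langle\mathbf e,S\nu_t\rangle\le-\frac12\rho_t\sin\vartheta$. This product is drawn with probability at least $|\Omega|^{-L}$. When it is drawn, non-negativity and Eq. (6) force $\sum b_s\ge\kappa\rho_t$.

Let $w$ attain $V(z_t)$. Clipping is an orthogonal projection onto the orthant for $|\cdot|_w$, and the derivative of $U_e$ at $w$ is an isometry. Therefore

$$|z_{s+1}-w|_w^2\le|z_s-w|_w^2-\kappa b_s^2+O(|z_s-w|^3).$$

In a small neighborhood of $z^*$, we obtain $\mathbb E[V(z_{t+L})\mid z_t]\le(1-\kappa)V(z_t)$. Each round moves $z$ by $O(\sqrt V)$, so the expected path length before leaving this neighborhood is $O(\sqrt{V(z_0)})$. Markov's inequality bounds the probability of leaving. On the remaining runs, the Borel–Cantelli lemma gives geometric decay of $V$, and hence of $\|z_t-z_\infty\|$. □

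## 5 Examples

Both examples are fully observed.

**Comparison with PA.** Let $P$ consist of the $m\times m$ identity and $n-m$ rows drawn independently from a density on the positive orthant. Let $R=PP^{\rm T}$. Then $(P,P^{\rm T})$ is balanced, and it is $\gamma$-spread for a fixed $\gamma$ with probability tending to one as $n$ grows.

Any $m$ rows of $P$ are independent. Hence no change of basis splits the rows into two orthogonal families, and every point of $\Sigma$ is connected. The two identity blocks force the off-diagonal entries of $A$ to be both non-negative and non-positive, so $(P,P^{\rm T})$ is infinitesimally rigid.

By Theorem 4, NN-PA converges locally linearly on this matrix. By Theorem 2, PA almost surely converges to no factorization of it, from any initialization, unless it lands on one exactly.

**A matrix with the $1/t$ rate.** Let $R$ be a $5\times5$ symmetric, positive definite and entrywise positive matrix that is not completely positive. Such matrices exist [Berman and Shaked-Monderer, 2003]. Adding a small constant to every entry of the identity gives a $P$ for which $(P,P^{-1}R)$ is strictly positive.

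The point $(R^{1/2},R^{1/2})$ is balanced and connected. By Lemma 3, a non-negative balanced point would make $R$ completely positive. Corollary 1 therefore applies.

## 6 Related work

### 6.1 Online matrix factorization

Blondel et al. [2014] observed that non-negativity makes PA more robust to the choice of $C$, and suggested that it acts as a regularizer. Their experiments alternate passes over $P$ and $Q$, a schedule that we do not analyze. We know of no earlier convergence analysis of their simultaneous update.

Mairal et al. [2010] and Zhao and Tan [2016] prove convergence to stationary points for online methods that process whole columns. Jin et al. [2016] prove local linear convergence of entrywise stochastic gradient descent with a small learning rate. These results rest on a descent property, which the reflections in Eq. (2) lack.

### 6.2 The edge of stability

It is known that oscillations can drive an optimizer along a manifold of minimizers [Arora et al., 2022]. The closest rate results are those of MacDonald et al. [2025] and MacDonald and Vidal [2026]. At the critical step size, they prove $\Theta(t^{-1/2})$ convergence of gradient descent to the minimizers of the drift potential, including in matrix factorization. Their setting is deterministic and unconstrained, with one critical direction.

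For NN-PA, all $D$ normal directions are critical at every solution, with no tuning. Theorem 2 shows that the conclusion then reverses: the minimizers of the potential repel. Theorems 3 and 4 give faster rates, produced by the constraint.

### 6.3 Relation to random reflections and rigidity

Steinerberger [2020] studies random reflections for linear systems, where the distance to the solution is exactly conserved and the solution is recovered by averaging. Second-order expansions for random compositions of near-isometries appear in Dolgopyat and Krikorian [2007]. Our balance equation is a two-sided analogue of the radial isotropic position of Forster [2002]. Krone and Kubjas [2019] introduced infinitesimal rigidity to study uniqueness of NMF. In Theorem 4, it is also the source of contraction.

## 7 Conclusion

We showed that online NN-PA is a random product of reflections to first order, and that clipping supplies the contraction it otherwise lacks. Our convergence theorems concern exact low-rank data and initializations near a solution. Open problems include noisy data, limits with several zeros that are not rigid, and the boundary behavior of the exact projection update.

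## References

S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. In *ICML*, 2022.

A. Berman and N. Shaked-Monderer. *Completely Positive Matrices*. World Scientific, 2003.

M. Blondel, Y. Kubo, and N. Ueda. Online passive-aggressive algorithms for non-negative matrix factorization and completion. In *AISTATS*, 2014.

H. S. M. Coxeter. Discrete groups generated by reflections. *Annals of Mathematics*, 35(3):588–621, 1934.

K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 7:551–585, 2006.

D. Dolgopyat and R. Krikorian. On simultaneous linearization of diffeomorphisms of the sphere. *Duke Mathematical Journal*, 136, 2007.

M. L. Eaton and M. Perlman. Generating O(n) with reflections. *Pacific Journal of Mathematics*, 73(1):73–80, 1977.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

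C. Jin, S. M. Kakade, and P. Netrapalli. Provable efficient online matrix completion via non-convex stochastic gradient descent. In *NIPS*, 2016.

R. Krone and K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. arXiv:1902.02868, 2019.

H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, and R. Vidal. Convergence rates for gradient descent on the edge of stability in overparametrised least squares. arXiv:2510.17506, 2025.

L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.

J. Mairal, F. Bach, J. Ponce, and G. Sapiro. Online learning for matrix factorization and sparse coding. *JMLR*, 11:19–60, 2010.

A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*, 31, 2010.

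S. Steinerberger. Surrounding the solution of a linear system of equations from all sides. arXiv:2009.01757, 2020.

R. Zhao and V. Y. F. Tan. Online nonnegative matrix factorization with outliers. arXiv:1604.02634, 2016.

# Supplementary material

## A Proof of Theorem 2

A $\gamma$-spread point is connected, so by Lemma 3 all balanced points are $\gamma$-spread. Fix one. In this appendix, constants depend only on $m$ and $\gamma$, and $o(1)$ refers to $\min(n,d)\to\infty$. Norms of polynomials are in $L^2(\zeta)$, and norms of tensors are Frobenius norms. Put

$$s=1-\mathbb E_ec_e^2=1-\operatorname{tr}M^2\ge\gamma.$$

We will prove

$$\mathbb E_e\|X_e\|^2\ge4(m-1)+2s-o(1).\tag{7}$$

Since $\nabla^2F\succeq0$ at a minimum, Eq. (4) then gives $D(D+2)\Lambda\ge\gamma-o(1)$, and Theorem 1 completes the proof. We may assume $\mathbb E_e\|X_e\|^2\le4m$, as otherwise Eq. (7) is immediate.

**Two consequences of $M\succeq\gamma I$.** Let $\hat P,\hat Q$ have the unit vectors as rows and columns, respectively. A tangent vector $(\hat PA,-A\hat Q)$ has squared norm at least $\gamma(n+d)\|A\|^2$, while each of its blocks has norm at most $\|A\|$. Hence the blocks $(\xi,\eta)$ of $\zeta$ have covariance $I-o(1)$, uniformly in $e$.

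Next, for $\nu=(\nu_P,\nu_Q)\in N$,

$$\mathbb E_e\langle a_e,\nu\rangle^2=\frac{\|\nu_P\hat Q+\hat P\nu_Q\|^2}{2nd}\ge\frac{\gamma|\nu|^2}{2\max(n,d)}.\tag{8}$$

To see the inequality, add a tangent vector so that $\hat P^{\rm T}\nu_P=0$. This preserves the numerator, makes its two terms orthogonal, and does not decrease $|\nu|$.

We now split $X_e=X_e^++X_e^{(1)}+X_e^{(3)}$ orthogonally. Here $X_e^+$ is the even part under $S_e$. The other two terms are the Hermite components of degrees one and three of the odd part.

**The even part.** Let $k_e=\hat p\cdot\xi+\hat q\cdot\eta-c_eh_e$. The reflection $S_e$ negates $h_e$, fixes $k_e$ and both parenthesized factors in Eq. (3), and sends $\xi\cdot\eta$ to $\xi\cdot\eta-h_ek_e$. As $\phi\circ S_e-\phi$ is odd, we get $X_e^+=-h_e^2k_e/2$. The Gaussians $h_e$ and $k_e$ are independent, with variances $2$ and $2(1-c_e^2)-o(1)$. Thus

$$\mathbb E_e\|X_e^+\|^2=6s-o(1).\tag{9}$$

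**The odd part of degree one.** An odd linear form is a multiple of $h_e$, so we can write $X_e^{(1)}=(\lambda_e-c_e)h_e$. The degree-one component of $X_e^+$ is $-k_e$. Therefore $\mathbb E_eX_e=0$ implies

$$\mathbb E_e\lambda_eh_e=\mathbb E_e[\hat p\cdot\xi+\hat q\cdot\eta]$$

on $N$. Both sides vanish on $T$, by balance, so the identity holds for all perturbations. Taking $\xi=A\hat p$ for every row and $\eta=0$ gives $\mathbb E_e\lambda_e\hat q^{\rm T}A\hat p=\operatorname{tr}(AM)$.

The choice $A=I$ yields $\mathbb E_e\lambda_ec_e=1$. Under full observation, $\mathbb E_e(\hat q^{\rm T}M^{-1}\hat p)^2=m$. The choice $A=M^{-1}$ and the Cauchy–Schwarz inequality then yield $\mathbb E_e\lambda_e^2\ge m$. Hence

$$\mathbb E_e\|X_e^{(1)}\|^2=2\,\mathbb E_e(\lambda_e-c_e)^2\ge2(m-1-s).\tag{10}$$

**The odd part of degree three.** Define a symmetric matrix $\Gamma_e$ by

$$\nu^{\rm T}\Gamma_e\nu=-\sqrt2\,\xi^{\rm T}(I-\hat q\hat q^{\rm T})(I-\hat p\hat p^{\rm T})\eta .$$

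We have $\Gamma_ea_e=0$ and $\|\Gamma_e\|^2\le m$, and distinct $\Gamma_e$ have disjoint supports. Let $\Psi_e$ be the degree-three Hermite component of $\langle a_e,\zeta\rangle\,\zeta^{\rm T}\Gamma_e\zeta$.

Under identity covariance, $\Psi_e$ is this product itself. The remaining terms of Eq. (3) are then orthogonal to it, because they have total degree at most one in $(I-\hat q\hat q^{\rm T})\xi$ and $(I-\hat p\hat p^{\rm T})\eta$. Consequently, both $\|\Psi_e\|^2$ and $\langle B_e,\Psi_e\rangle$ equal $2(m-2+c_e^2)+o(1)$. We claim that

$$\mathbb E_e\langle\phi\circ S_e-\phi,\Psi_e\rangle=o(1).\tag{11}$$

Granting this, the inequality $\|X_e^{(3)}\|^2\ge2\langle X_e,\Psi_e\rangle-\|\Psi_e\|^2$ gives

$$\mathbb E_e\|X_e^{(3)}\|^2\ge2(m-1-s)-o(1).$$

Adding Eqs. (9) and (10) proves Eq. (7).

**Proof of Eq. (11).** Let $\Phi$ be the symmetric tensor of $\phi$, extended by zero on $T$, and let $\delta_e=\|\Phi\circ S_e-\Phi\|$. The inner product of the degree-three Hermite components of two cubic forms is six times that of their tensors. Since $\phi\circ S_e-\phi=X_e-B_e$, we have $\mathbb E_e\delta_e^2=O(1)$.

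The $S_e$-even part of $\Phi$, contracted with $a_e$, is a symmetric bilinear form that is odd under $S_e$. So for some $w_e\perp a_e$,

$$\Phi(a_e,\cdot,\cdot)=a_e\otimes w_e+w_e\otimes a_e+O(\delta_e).$$

Suppose that $\iota=\langle a_e,a_f\rangle$ satisfies $2|\iota|\in[\gamma,1-\gamma]$. Computing $\Phi(a_e,a_f,\cdot)$ in two ways gives

$$\iota w_e+\langle w_e,a_f\rangle a_e=\iota w_f+\langle w_f,a_e\rangle a_f+O(\delta_e+\delta_f).$$

Pairing with $a_e$ gives $\langle w_e,a_f\rangle=2\iota\langle w_f,a_e\rangle+O(\delta_e+\delta_f)$, and pairing with $a_f$ gives the symmetric relation. Both inner products are therefore $O(\delta_e+\delta_f)$, and so is $|w_e-w_f|$.

By the spread condition, any two entries of a column are related in this way to at least $\gamma n$ common entries of that column. Averaging over those entries,

$$|w_{u,i}-w_{u',i}|^2=O\Big(\delta_{u,i}^2+\delta_{u',i}^2+\frac1n\sum_{u''}\delta_{u'',i}^2\Big).$$

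The analogous bound holds within rows. We pass from $(u,i)$ to $(u',i')$ through $(u',i)$ and average. This gives $\mathbb E_e|w_e-w|^2=O(1)$, where $w=\mathbb E_ew_e$.

The linear map $\mathcal L(a)=\Phi(a,\cdot,\cdot)-a\otimes w-w\otimes a$ on $N$ therefore satisfies $\mathbb E_e\|\mathcal L(a_e)\|^2=O(1)$. By Eq. (8), $\|\mathcal L\|^2=O(\max(n,d))$. Since $\Gamma_ea_e=0$, the left side of Eq. (11) equals

$$-12\,\mathbb E_e\langle\Phi(a_e,\cdot,\cdot),\Gamma_e\rangle=-12\,\langle\mathcal L,\mathbb E_e\,a_e\otimes\Gamma_e\rangle.$$

The tensors $a_e\otimes\Gamma_e$ are mutually orthogonal. The absolute value is thus at most $12\|\mathcal L\|\sqrt{m/(nd)}=O(\min(n,d)^{-1/2})$. □

## B Proof of Theorem 3

**Step 1: following the flow.** Fix $\tau_1$ smaller than the hitting time, and define the clock $\tau(t)=\sum_{s<t}\rho_s^2/D$. Stop when the clock exceeds $\tau_1$, when $|\log(\hat\rho_t/\hat\rho_0)|>K_0$, or when $\sigma_t$ leaves a thin, strictly positive tube around $\sigma([0,\tau_1])$. This stopping time is bounded. If $\rho_0$ is small, no clipping occurs before it.

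By Lemma 2(b), the total drift and variance of $\log\hat\rho$ are $O(1+\tau_1)$. The second stopping condition therefore has arbitrarily small probability for large $K_0$.

Apply Lemma 2(a) to the coordinate functions. It shows that $\sigma_t$ is an Euler scheme for the flow with steps $\rho_t^2/D$, plus a cumulative error whose supremum is $O(e^{K_0}\rho_0)$ in $L^2$. By Gronwall's inequality, $\sigma_t-\sigma(\tau(t))\to0$ uniformly in probability as $z_0\to\sigma(0)$.

Hence, with probability arbitrarily near one, the run arrives arbitrarily near $\sigma(\tau_1)$ with $\rho>0$. We restart time there.

**Step 2: one round near the boundary.** Near $\sigma^*$, only coordinate $j$ can be clipped, and transversality gives $\cos\vartheta>0$. Let $H=\hat\psi$ for $\psi=\sigma_j/(\|\sigma_v\|\cos\vartheta)$. Then

$$z_j/\|\sigma_v\|=H\cos\vartheta+\langle\mathbf e,\nu\rangle+O(\rho^2).\tag{12}$$

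With $x_*=\frac14\sin\vartheta(\sigma^*)$, define

$$Z=\sqrt{\hat\rho^2+H^2},\qquad x=H/Z,\qquad y=x-\sin\vartheta,\qquad V=Z-x_*H/2.$$

Note that $V$ is comparable to $Z$. Put $\beta=\langle\nabla F,\mathbf e\rangle/(D\cos\vartheta)>0$. Each round consists of the map $U_e$ followed by clipping, and we estimate the two parts separately.

We have $\nabla\psi=\Pi\mathbf e/\cos\vartheta+O(Z)$. By Lemma 2, $U_e$ changes $H$ and $\hat\rho$ by $O(\rho^2)$, with respective means $-\rho^2(\beta+O(Z))$ and $O(\rho^3)$. Taylor's formula gives

$$\mathbb E_e\Delta Z=-\rho^2(\beta x+O(Z)),\qquad \Delta y=O(\rho),\qquad \mathbb E_e\Delta y\le O(\rho^2).\tag{13}$$

In particular, $\mathbb E_e\Delta V\le-\kappa\rho^2$ when $x\ge x_*$.

Clipping moves $z$ a distance $b=O(\rho)$ along $\mathbf e$, until $z_j=0$. In this direction, $H$ has derivative $\cos\vartheta+O(Z)$, and $\hat\rho^2$ has derivative $2\langle\mathbf e,\nu\rangle+O(\rho^2)$. By Eq. (12), $Z^2$ has derivative $2z_j/\|\sigma_v\|+O(Z^2)$. Writing primes for values after clipping, we obtain

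$$H'-H=b(\cos\vartheta+O(Z)),\qquad Z'^2-Z^2=-b^2+O(Z^2b).\tag{14}$$

If $x\ge x_*/2$, then $H\le Z'\le Z(1+O(b))$, and Eq. (14) implies

$$y'-y\ge\kappa b/Z,\qquad V'-V\le-\kappa b.\tag{15}$$

After a clip, Eq. (12) gives $H'\cos\vartheta\le\hat\rho'\sin\vartheta+O(\rho'^2)$, with $H'>0$. Thus

$$\rho'>0,\qquad y'\le O(\rho').\tag{16}$$

**Step 3: confinement.** Fix a small neighborhood $\mathcal U$ of $\sigma^*$ on which $\sin\vartheta\ge3x_*$, and such that Step 2 holds on a larger neighborhood. Let $t_*$ be the first time that $z_t\notin\mathcal U$ or $x_t<x_*$. Taking $\tau_1$ close to the hitting time in Step 1, we may start arbitrarily near $\sigma^*$, with $V_0$ arbitrarily small and $y_0>0$.

Until $t_*$, the process $V_t$ is a non-negative supermartingale, and

$$\mathbb E\sum_{t<t_*}(\rho_t^2+b_t)=O(V_0).\tag{17}$$

The base point $\sigma_t$ moves by $O(\rho_t^2+b_t)$ per round, and $\rho_t=O(V_t)$. By Markov's inequality and the maximal inequality, the probability of stopping by leaving $\mathcal U$ is $O(V_0)$.

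Next, fix $\varepsilon>0$ and let $f_t=\max(-y_t-\varepsilon,0)^2$, which is at most $1$ until $t_*$. By Lemma 1 and compactness, some product $S$ of at most $L=L(\varepsilon)$ reflections sends $\omega_t$ within $\varepsilon/4$ of $-(I-\Pi)\mathbf e/\sin\vartheta$. If $f_t>0$, then $\vartheta-\arcsin x_t\ge\varepsilon$, so

$$H_t\cos\vartheta+\langle\mathbf e,S\nu_t\rangle\le-\big(\tfrac2\pi-\tfrac14\big)\varepsilon Z_t+O(\rho_t^2).$$

Suppose that $t<t_*$ and that $\rho_t$ is small in terms of $\varepsilon$. The next $L$ rounds then remain in the range of Step 2. If $f_t>0$ and $S$ is drawn, Eqs. (6) and (12) force a total clipping of at least $\kappa Z_t$. By Eq. (15), this raises $y$ by at least $\kappa$. Whatever is drawn, $y$ falls by at most $O(\rho_t)$.

Using $\sqrt{f_t}\,\rho_t\le\kappa' f_t+O(\rho_t^2)$ with $\kappa'$ small, we obtain

$$\mathbb E[f_{t+L};\,t+L\le t_*]\le(1-\kappa)\,\mathbb E[f_t;\,t\le t_*]+O\big(\mathbb E[\rho_t^2;\,t<t_*]\big),$$

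where the constants depend on $\varepsilon$. The last term also covers rounds on which $\rho_t$ is not small, since $f\le1$. The first $L$ values of $f_t$ are $O(\rho_0^2)$. Summing and using Eq. (17) gives

$$\mathbb E\sum_{t\le t_*}f_t=O_\varepsilon(V_0).$$

Take $\varepsilon=x_*$. Stopping inside $\mathcal U$ requires $f_{t_*}\ge x_*^2$, so altogether $\Pr(t_*<\infty)=O(V_0)$. Letting $\varepsilon$ range over a sequence tending to zero also gives $\liminf y_t\ge0$ almost surely on $\{t_*=\infty\}$. From now on, we work on this event.

**Step 4: the limit.** By Eq. (17), $\sigma_t$ converges and $\sum\rho_t^2<\infty$. There are infinitely many clips. Otherwise, Lemma 2(b) would give $\log\hat\rho_t$ a finite limit, although $\rho_t\to0$.

By Eq. (13), the increments of $y$ under the maps $U_e$ consist of a convergent martingale and a drift with summable positive part. After each clip, $y\le o(1)$ by Eq. (16). Hence $\limsup y_t\le0$, and so $y_t\to0$.

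It follows that $\rho_t/Z_t\to\cos\vartheta>0$. Thus $Z_t\to0$, and coordinate $j$ vanishes in the limit. Eq. (15) also gives $b_t/Z_t\to0$.

**Step 5: the rate.** The increments of $1/Z$ under the maps $U_e$ are bounded. By Eq. (13), their conditional means tend to $\beta\sin\vartheta\cos^2\vartheta$.

By Eq. (14), a clip changes $1/Z$ by $O(b^2/Z^3+b/Z)=o(b/Z^2)$. It raises $1/V$ by at least $\kappa b/Z^2$, whereas $U_e$ changes $1/V$ by $O(1)$. Therefore

$$\sum_{s<t}b_s/Z_s^2=O(t+1/Z_t).$$

The martingale law of large numbers now gives

$$1/Z_t=t\,\beta\sin\vartheta\cos^2\vartheta+o(t+1/Z_t).$$

Since $\rho_t/Z_t\to\cos\vartheta$, we conclude that $t\rho_t\to1/(\beta\sin\vartheta\cos\vartheta)$, which is Eq. (5). □
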